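# How Many Neighbours Can a k-MIP Attention Head Remember?

Claude

*Autonomous unpublished manuscript*

## Abstract

A k-Maximum Inner Product (k-MIP) attention head with key-query dimension $d$ turns $N$ nodes into a directed attention graph of in-degree $k$. We determine how much information this graph can carry. For fixed $k$ and $d\ge2$, the number of attention graphs obtainable without ties is $N^{(c+o(1))N}$, where $c=\min\{k,2\lfloor d/2\rfloor\}$. For large $k$, the standard arguments place $c$ only between about $d/2$ and about $2d$.

The same constant governs how well a head with freely chosen queries and keys can follow an input graph. On every regular graph of sufficiently large degree, some head with $O(\log N)$-bit entries finds $c$ true neighbours for all but an arbitrarily small fraction of the nodes. On a random regular directed graph of fixed degree, with high probability no head finds more than $c+o(1)$ per node on average. For odd $k$, the least dimension that lets every node of every large-degree regular graph attend only to true neighbours is exactly $k+1$.

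## 1 | Introduction

The k-MIP Graph Transformer of De Schouwer [1], developed further in [2], lets each node attend to the $k$ keys that have the largest inner product with its query. A small key-query dimension $d$ makes this search cheaper. Section 6.5 of [1] asks how small $d$ can be, and finds that accuracy changes little at low values. Section 6.8 asks how the resulting attention graphs can be characterised and how they compare with the input graph. Both questions are studied experimentally.

Two classical arguments bear on them. Keys placed on the moment curve allow each query to select any $\lfloor d/2\rfloor$ keys. Counting sign patterns shows that a head cannot encode more than about $2d$ arbitrary neighbours per node. We show that both arguments are off by a factor of two.

Our contributions are as follows:

- We construct heads of dimension $2m$ that, on any regular graph of sufficiently large degree, find $2m-1$ true neighbours for every node and $2m$ for almost every node (Theorem 3).
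- We prove that, on a random regular directed graph of fixed degree, no head of dimension $2m$ or $2m+1$ finds more than $2m+o(1)$ neighbours per node on average. This holds for all $k=o(N)$ (Theorem 4).
- We deduce the exact dimension needed to select $k$ neighbours in large-degree regular graphs when $k$ is odd, and a lower bound of $\Delta+1$ on the sign rank of random $\Delta$-regular graphs (Corollaries 5 and 6).
- We determine the logarithm of the number of attention graphs asymptotically, for fixed $k$ and $d\ge2$ (Theorem 7).

Chapter 2 reviews earlier work and chapter 3 fixes notation. Chapter 4 states, discusses and proves the results. Chapter 5 describes their limitations.

## 2 | Background

### 2.1 Sparse Patterns in Low Dimension

The *sign rank* of a bipartite graph is the least rank of a real matrix that is positive on its edges and negative elsewhere. A polynomial construction of Alon, Frankl and Rödl [3] shows that degree $\Delta$ implies sign rank at most $2\Delta+1$. The same idea gives exact embeddings of bounded-degree networks [5] and sparse averaging by attention [6]. It realises every top-$k$ pattern in dimension $2k$.

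Related work approximates sparse attention matrices in dimension logarithmic in $N$ [7], and studies dimension and margin in embedding-based retrieval [8, 9]. In these works the pattern to be realised is prescribed completely.

### 2.2 Counting Arguments

Warren's theorem [10] bounds the number of sign patterns in terms of the number of real parameters. Queries, keys and thresholds have $(2d+1)N$ parameters, which gives at most $N^{(2d+1+o(1))N}$ attention graphs. This type of count shows that random $\Delta$-regular graphs have sign rank $\Omega(\Delta)$ [4], with a leading constant of $1/2$. The sign-pattern bound makes no use of sparsity.

### 2.3 Origins of the Techniques

Our counting argument triangulates the polar of a random sample. This device is due to Clarkson [11], and it underlies shallow cuttings [12] and halfspace containers [13]. We apply it to the queries and then to the keys, so that Warren's theorem is needed for only a small fraction of the parameters.

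Our construction builds paths from a random partition and matchings, as in work on linear arboricity [14, 15]. It combines them by separating scales, in the spirit of Viro [16]. Separation of scales also underlies the constructions of many polytopes in [17].

## 3 | Preliminaries

### 3.1 Graphs and Attention Graphs

Graphs are directed, have node set $[N]$, and may contain loops. A graph is *$\Delta$-regular* if all in-degrees and out-degrees equal $\Delta$. We often view it as a bipartite graph in which the edge $(j,i)$ joins *key* $j$ to *query* $i$. A *random* $\Delta$-regular graph is chosen uniformly among these graphs. *With high probability* means with probability tending to 1 as $N\to\infty$.

**Definition 1.** A *head* of dimension $d$ consists of queries $\boldsymbol q_1,\dots,\boldsymbol q_N\in\mathbb R^d$ and keys $\boldsymbol k_1,\dots,\boldsymbol k_N\in\mathbb R^d$. Suppose that, for every $i$, the $k$-th and $(k+1)$-th largest scores $\boldsymbol q_i\cdot\boldsymbol k_j$ differ. The *top-$k$ attention graph* contains $(j,i)$ when $\boldsymbol q_i\cdot\boldsymbol k_j$ is among the $k$ largest scores of query $i$.

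The queries and keys are unrestricted. Impossibility results therefore hold whatever positional encodings and earlier layers produce them. Conversely, any head is obtained from the node features $[\boldsymbol Q\ \boldsymbol K]$ by coordinate projections.

**Definition 2.** A *$k$-sparse halfspace graph* of dimension $d$ is a graph of the form
$$\{(j,i):\boldsymbol q_i\cdot\boldsymbol k_j>\tau_i\},\qquad \boldsymbol q_i,\boldsymbol k_j\in\mathbb R^d,\quad \tau_i\in\mathbb R,$$
whose in-degrees are at most $k$.

Every top-$k$ attention graph is a $k$-sparse halfspace graph. Throughout, we write $m=\lfloor d/2\rfloor$.

### 3.2 Standard Tools

Besides Hall's theorem and the Chernoff bound, we use the following published results.

**T1. Centrepoints** [18]. For any $N$ points in $\mathbb R^d$, there is a point such that every closed halfspace containing it contains at least $N/(d+1)$ of them.

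**T2. Nets** [19]. There is $C_0=C_0(d)\ge2$ with the following property. Take $r\ge2$ independent uniform samples from a finite multiset $P\subset\mathbb R^d$. With probability at least $1/2$, every open halfspace that misses the sample contains at most $\varepsilon_r|P|$ points of $P$, where $\varepsilon_r=C_0(\log r)/r$.

**T3. Triangulations** [11, 18]. A $d$-polytope with at most $n$ facets has a bottom-vertex triangulation into $O_d(n^m)$ simplices spanned by its vertices. The triangulation is determined by the face lattice and an ordering of the vertices.

**T4. Sign patterns** [10, 18]. For $s\ge v\ge2$, any $s$ real polynomials of degree at most $D$ in $v$ variables have at most $(50Ds/v)^v$ sign patterns in $\{-,0,+\}^s$.

**T5. Local lemma** [20]. Suppose each of finitely many events has probability at most $p$ and is mutually independent of all but at most $D$ of the others. If $ep(D+1)\le1$, then with positive probability none occurs.

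**T6. Configuration model** [21]. Give each key and each query $\Delta$ stubs, and match key stubs to query stubs uniformly. For fixed $\Delta$, the result has no repeated edge with probability bounded away from zero. Conditioned on this, it is a random $\Delta$-regular graph.

## 4 | Theoretical Results

Section 4.1 determines how closely a head can follow an input graph. Section 4.2 counts attention graphs. All proofs are in section 4.3.

### 4.1 Following an Input Graph

#### 4.1.1 Results

We begin with the construction.

**Theorem 3.** *Let $d\ge2$ and $0<\epsilon\le1/2$. There are $\Delta_0=(m/\epsilon)^{O(m)}$ and $C=C(d,\epsilon)$ such that every $\Delta$-regular graph with $\Delta\ge\Delta_0$ admits a head of dimension $d$ with the following properties.*

1. *For every node, the $2m-1$ highest-scoring keys are in-neighbours.*
2. *For all but $\epsilon N$ nodes, the $2m$ highest-scoring keys are in-neighbours.*
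3. *All entries are integers of absolute value at most $N^C$, and no query gives two keys the same score.*

The constant $2m$ cannot be improved, even with unlimited precision and a much larger $k$.

**Theorem 4.** *Fix $d,\Delta\ge1$ and $\epsilon>0$. There is $\kappa>0$ such that, with high probability, a random $\Delta$-regular graph shares at most $(2m+\epsilon)N$ edges with every $k$-sparse halfspace graph of dimension $d$, for all $k\le\kappa N$.*

Let $d^*(k)$ be the least $d$ such that, for all sufficiently large $\Delta$, every $\Delta$-regular graph contains the top-$k$ attention graph of some head of dimension $d$.

**Corollary 5.** *For odd $k$, we have $d^*(k)=k+1$. For even $k$, we have $k\le d^*(k)\le k+2$. Both statements remain true if only undirected graphs are considered.*

**Corollary 6.** *For fixed $\Delta\ge2$, a random $\Delta$-regular graph has sign rank at least $\Delta+1$ with high probability.*

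#### 4.1.2 Discussion

On the moment curve, the keys act as fixed addresses and each query stores $m$ of them. In Theorem 3 the keys store information too. Each pair of dimensions lays out a system of paths that alternate between queries and keys, and so supplies two neighbours per query. The difficulty is to superimpose $m$ such systems in one inner product without interference.

The point cloud experiments of [1] use $d=5$ and $k=10$. On a random regular graph, at most $4+o(1)$ of those ten keys can be true neighbours on average. On graphs of large degree, dimension 4 already comes arbitrarily close to this. The bound concerns unstructured graphs, and geometric graphs can be much easier.

Theorem 4 also applies to full attention. The pairs with softmax weight above $1/(\kappa N)$ form a halfspace graph with in-degrees below $\kappa N$. Hence at most $(2m+\epsilon)N$ edges of the random graph can receive such a weight.

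### 4.2 Counting Attention Graphs

#### 4.2.1 Results

**Theorem 7.** *Fix $k\ge1$ and $d\ge2$. The number of top-$k$ attention graphs of heads of dimension $d$ on $N$ nodes is*
$$N^{(\min\{k,\,2\lfloor d/2\rfloor\}+o(1))N}.$$

#### 4.2.2 Discussion

There are $N^{(k+o(1))N}$ graphs of in-degree $k$. Attention graphs reach this exponent exactly when $d\ge2\lceil k/2\rceil$. Raising $k$ beyond $2\lfloor d/2\rfloor$ adds edges, but adds no information to leading order.

**Summary**

- To leading order, an attention graph carries $\min\{k,2\lfloor d/2\rfloor\}$ node indices per node.
- This capacity can be spent on true neighbours in any regular graph of large degree.
- An odd dimension has the same capacity as the even dimension below it.

### 4.3 Proofs

#### 4.3.1 Proof of Theorem 3

By padding with a zero coordinate, we may assume $d=2m$. We select a subgraph $F$ of the input graph and then realise it with inner products.

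**Step 1: types.** Let $L$ be the least even integer with $L\ge4m/\epsilon$, and let $R=2mL$. Define

- *query types* $(\ell,u)\in\{1,\dots,R\}^m\times\{0,\dots,L-1\}$,
- *key types* $(\ell',w)\in\{0,\dots,R+1\}^m\times\{1,\dots,L-1\}$.

Their numbers $n_Q$ and $n_K$ satisfy
$$\frac{n_K}{n_Q}=\Big(1-\frac1L\Big)\Big(1+\frac2R\Big)^m\le\Big(1-\frac1L\Big)e^{1/L}\le e^{-1/(2L^2)}.\tag{4.1}$$

For each *channel* $a\in[m]$, let $v_a\in\mathbb Z^m$ have entries $+1$ before coordinate $a$, entry $0$ at $a$, and entries $-1$ after it. These $m$ vectors are distinct. The *position* of a type in channel $a$ is
$$\pi_a(\ell,u)=2\big((u+2a)\bmod L\big)\ \text{ for queries},\qquad \pi_a(\ell',w)=2w-1\ \text{ for keys}.$$
A query type and a key type are *linked in channel $a$* if $\ell'=\ell+v_a$ and their positions differ by 1.

A query type is linked to two key types in channel $a$, unless $(u+2a)\bmod L\in\{0,L-1\}$, in which case it is linked to one. As $a$ varies, these residues are distinct and have the same parity. The exception therefore occurs in at most one channel. So a fraction $2m/L$ of the query types are linked to $2m-1$ distinct key types, and the others to $2m$.

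**Step 2: the subgraph.** By (4.1), we can choose $\xi\in(0,1)$ with $\xi=\Omega(L^{-2})$ and $(1-\xi)/n_K\ge(1+\xi)/n_Q$. Assign types to all queries and keys independently and uniformly. We require that

- every query has at least $(1-\xi)\Delta/n_K$ neighbours of each key type,
- every key has at most $(1+\xi)\Delta/n_Q$ neighbours of each query type.

The requirement at one vertex fails with probability at most $n_Q\exp(-\xi^2\Delta/(3n_Q))$. It shares random variables with at most $\Delta^2$ other requirements. By T5, a valid assignment exists for all $\Delta\ge\Delta_0$, where $\Delta_0=(m/\epsilon)^{O(m)}$.

Consider the edges between one query class and one key class. The minimum query degree is positive and at least the maximum key degree. Hall's theorem gives a matching that covers the query class. Choose one such matching for each pair of types linked in channel $a$, and call their union $F_a$. Put $F=\bigcup_aF_a$.

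Counting the edges at a query class shows that it has at most $2N/n_Q$ members. Hence every query has $F$-degree $2m-1$ or $2m$, and at most $4mN/L\le\epsilon N$ have degree $2m-1$.

**Step 3: fine and coarse coordinates.** In $F_a$, each vertex has at most one neighbour at the next position and at most one at the previous position. The components of $F_a$, including isolated vertices, are therefore paths with consecutive positions. Number them by distinct integers in $[0,2N)$. For a query or key $x$, set
$$t_a(x)=2L\cdot(\text{number of the component of }x)+\pi_a(x).$$
These values lie in $[0,M)$, where $M=4LN$. Values in different components differ by at least 2. For a key $j$ and a query $i$, it follows that

**(P1)** $t_a(j)-t_a(i)$ is odd, and it equals $\pm1$ exactly when $(j,i)\in F_a$.

Next, let $\rho_a$ enumerate $\{-1,\dots,R+2\}^m$ by the integers $1,\dots,(R+4)^m$, in nondecreasing order of coordinate $a$. For a query $i$ of type $(\ell,u)$ and a key $j$ of type $(\ell',w)$, set
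$$h_a(i)=\rho_a(\ell),\qquad h_a(j)=\rho_a(\ell'-v_a).$$
Call channel $a$ *active* for $(j,i)$ if $h_a(j)=h_a(i)$, that is, if $\ell'=\ell+v_a$. Then

**(P2)** at most one channel is active, and channel $a$ is active for every edge of $F_a$;

**(P3)** if $a$ is active, then $h_b(j)>h_b(i)$ for $b<a$, and $h_b(j)<h_b(i)$ for $b>a$.

For (P3), note that coordinate $b$ of $\ell'-v_b$ is $\ell'_b=\ell_b+(v_a)_b$.

**Step 4: the head.** Put
$$\gamma=\frac1{6mM^2},\qquad\Lambda=\frac e\gamma,\qquad\theta=2\cosh\frac2M\le3.$$
For a query or key $x$, define
$$Y_0(x)=1,\qquad Y_a(x)=\prod_{b\le a}\Lambda^{h_b(x)}e^{t_b(x)/M}.$$
The vectors in $\mathbb R^{2m}$ are
$$\boldsymbol k_j=\Big(Y_a(j)^2,\ Y_{a-1}(j)Y_a(j)\Big)_{a=1}^m,\qquad
\boldsymbol q_i=\Big(\frac{-1}{Y_a(i)^2},\ \frac{\theta}{Y_{a-1}(i)Y_a(i)}\Big)_{a=1}^m.$$
Fix a key $j$ and a query $i$. Write $z_a=Y_a(j)/Y_a(i)$ and $Z=\max_az_a\ge z_0=1$. Then
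$$S:=1-\boldsymbol q_i\cdot\boldsymbol k_j=\sum_{a=0}^mz_a^2-\theta\sum_{a=1}^mz_{a-1}z_a.\tag{4.2}$$
We claim that
$$S\le-M^{-2}\ \text{ if }(j,i)\in F,\qquad S\ge M^{-2}\ \text{ otherwise}.\tag{4.3}$$

If channel $b$ is inactive, then $z_b/z_{b-1}$ is at least $1/\gamma$ or at most $\gamma$, according to the sign of $h_b(j)-h_b(i)$. Thus $z_{b-1}z_b\le\gamma Z^2$. Together, the inactive channels subtract at most $3m\gamma Z^2=Z^2/(2M^2)$ in (4.2).

If channel $a$ is active, let $\delta=t_a(j)-t_a(i)$. Then $z_a/z_{a-1}=e^{\delta/M}\in[1/e,e]$, and
$$T:=z_{a-1}^2+z_a^2-\theta z_{a-1}z_a=2z_{a-1}z_a\Big(\cosh\frac\delta M-\cosh\frac2M\Big).$$
We use the inequality $\cosh x-\cosh y\ge(x^2-y^2)/2$ for $x\ge y\ge0$.

*Suppose $(j,i)\in F_a$.* Then $a$ is active and $|\delta|=1$. By (P3), $Z$ is $z_{a-1}$ or $z_a$, and every other $z_b$ is at most $\gamma Z$. Hence
$$S\le T+m\gamma^2Z^2\le-\frac{3Z^2}{eM^2}+\frac{Z^2}{36M^2}\le-\frac{Z^2}{M^2}.$$

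*Suppose $(j,i)\notin F$.* If no channel is active, then $S\ge Z^2-Z^2/(2M^2)\ge Z^2/M^2$. If $a$ is active, then $|\delta|\ge3$ by (P1), so $T\ge5z_{a-1}z_a/M^2>0$. Either $Z\in\{z_{a-1},z_a\}$, which gives $T\ge5Z^2/(eM^2)$, or the term $Z^2$ occurs in (4.2) outside $T$. In both cases,
$$S\ge\Big(\frac5e-\frac12\Big)\frac{Z^2}{M^2}\ge\frac{Z^2}{M^2}.$$

This proves (4.3). Each query therefore ranks its $F$-neighbours above all other keys, which gives properties 1 and 2.

**Step 5: rounding.** All entries are bounded by some $B=N^{O(1)}$, with constants depending on $d$ and $\epsilon$. Multiply them by an integer $W$, round down, and add independent uniform offsets from $\{1,\dots,N^4\}$. For $W\ge N^4$, the scores divided by $W^2$ differ from the original scores by at most $2m(2B+1)N^4/W$. This is below $M^{-2}$ for some $W=N^{O(1)}$, so properties 1 and 2 persist.

There are fewer than $N^3/2$ possible ties. Each is the vanishing of a nonzero quadratic polynomial in the offsets, which has probability at most $2/N^4$ by the Schwartz–Zippel lemma. Some choice of offsets avoids all ties, proving property 3. □

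#### 4.3.2 Proof of Theorem 4

We first establish three lemmas. Say that $y,p\in\mathbb R^d$ *conflict* if $y\cdot p>1$. For a finite set $A$, let $A^\circ$ be the set of points that conflict with no point of $A$.

**Lemma 8.** *Let $P,Y\subset\mathbb R^d$ be nonempty finite multisets with at most $\beta|P||Y|$ conflicting pairs, and let $r\ge2$. There is a set $A$ of at most $r+2d$ points such that*

1. *$A^\circ$ is a $d$-polytope containing all but at most $3r\beta|Y|$ points of $Y$;*
2. *every point of $A^\circ$ conflicts with at most $\varepsilon_r|P|$ points of $P$.*

*Proof.* Take $r$ independent uniform samples from $P$. Add the $2d$ points $\pm\delta e_1,\dots,\pm\delta e_d$, with $\delta>0$ so small that they conflict with no point of $Y$. Then $A^\circ$ is bounded and contains a neighbourhood of the origin.

The expected number of points of $Y$ outside $A^\circ$ is at most $r\beta|Y|$. By Markov's inequality, property 1 holds with probability at least $2/3$. By T2, property 2 holds with probability at least $1/2$. Some sample satisfies both. □

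The next lemma places almost all of any sparse halfspace graph inside one of a small number of sparse sets.

**Lemma 9.** *There is $C=C(d)\ge1$ with the following property. Let $0<\eta\le1/4$, $r\ge2$, $rk\le\eta N$ and $k<N/(d+1)$. There is a family $\mathcal C$ of subsets of $[N]^2$ with*
$$|\mathcal C|\le r^{C(r+\eta N)}(Cr^m)^{2N},\qquad |K|\le\frac{C\log^2r}{\eta r}N^2\quad\text{for all }K\in\mathcal C,$$
*such that every $k$-sparse halfspace graph of dimension $d$ is contained in some $K\in\mathcal C$ after the edges at no more than $3\eta N$ queries are deleted.*

*Proof.* Let $r'=\lfloor\eta/\varepsilon_r\rfloor\le r$. If $r'<2$, then for large $C$ the bound on $|K|$ exceeds $N^2$, and $\mathcal C=\{[N]^2\}$ suffices. Assume $r'\ge2$, and fix a halfspace graph.

**Normalisation.** Raise the thresholds slightly, without changing the graph, so that no score equals its threshold. Each set $\{x:\boldsymbol q_i\cdot x\ge\tau_i\}$ then contains at most $k$ keys, so it misses the centrepoint given by T1. Move that point to the origin. All thresholds become positive, and we rescale the queries to make them 1. The edges are now exactly the conflicting pairs.

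**Cells for the queries.** Apply Lemma 8 with $P$ the keys, $Y$ the queries, $\beta=k/N$ and sample size $r$. This gives a set $A$. Delete the queries outside $A^\circ$, of which there are at most $3rk\le3\eta N$.

Triangulate $A^\circ$ by T3, and assign to each remaining query $i$ a simplex $\sigma_i$ containing it. Every vertex of $\sigma_i$ conflicts with at most $\varepsilon_rN$ keys.

**Cells for the keys.** Let $P'$ be the multiset that lists the $d+1$ vertices of $\sigma_i$ for each remaining query $i$. Apply Lemma 8 to $P'$, with $Y$ the keys, $\beta=\varepsilon_r$ and sample size $r'$. This gives a set $B$. At most $3\eta N$ keys lie outside $B^\circ$, and we call them *special*.

Triangulate $B^\circ$, and assign to each non-special key $j$ a simplex $\sigma'_j$ containing it. For a special key, let $\sigma'_j$ be the single point $\boldsymbol k_j$.

**The container.** Let $K$ consist of the pairs $(j,i)$ such that query $i$ was not deleted and some vertex of $\sigma_i$ conflicts with some vertex of $\sigma'_j$. By bilinearity, $K$ contains every edge at an undeleted query.

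A vertex of $B^\circ$ conflicts with at most $\varepsilon_{r'}(d+1)N$ members of $P'$. So each non-special key lies in at most $(d+1)^2\varepsilon_{r'}N$ pairs of $K$. Each query is paired with at most $(d+1)\varepsilon_rN$ special keys. Since $r'\ge\eta/(2\varepsilon_r)$, we obtain
$$|K|\le\big((d+1)^2\varepsilon_{r'}+(d+1)\varepsilon_r\big)N^2\le\frac{C\log^2r}{\eta r}N^2.$$

**Counting containers.** List $A$ and $B$ as $n=r+2d$ points each, with repetitions if necessary. List the special keys in index order, padded to $\lfloor3\eta N\rfloor$ points. Treat the coordinates in these three lists as $v=O(r+\eta N)$ real variables.

Each linearly independent $d$-tuple from $A$, or from $B$, determines a *candidate vertex*: the point whose inner product with every member of the tuple is 1. Consider the following information:

- which $d$-tuples are linearly independent;
- the sign of $u\cdot p-1$ for every candidate vertex $u$ and every listed point $p$;
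- the sign of $u\cdot u'-1$ for every two candidate vertices.

By Cramer's rule, this information is determined by the signs of $n^{O(1)}v$ polynomials of degree $O(d)$. By T4, it takes at most $r^{O(r+\eta N)}$ values.

It tells us which candidates are vertices of $A^\circ$ and $B^\circ$, and which constraints are tight at each. It therefore determines both face lattices. In T3, order the vertices by their lexicographically first defining tuples. The information then determines both triangulations, together with all conflicts among their vertices and the special keys.

To determine $K$, it remains to give each of the $2N$ queries and keys either a simplex or a mark saying that it is deleted or special. There are at most $(Cr^m)^{2N}$ ways to do so. Taking $\mathcal C$ to be the family of all sets $K$ obtained in this way proves the lemma. □

**Lemma 10.** *Let $K\subseteq[N]^2$ have at most $\beta N^2$ pairs, and let $t\ge e^2\beta\Delta>0$. A random $\Delta$-regular graph has at least $tN$ edges in $K$ with probability*
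$$O_\Delta\big((e^2\beta\Delta/t)^{tN}\big).$$

*Proof.* By T6, it suffices to work in the configuration model. Let $T=\lceil tN\rceil$, and assume $T\le\Delta N$, as otherwise the probability is zero. At most $\beta\Delta^2N^2$ pairs of stubs correspond to pairs in $K$. Any $T$ of them are all matched with probability at most
$$\frac{(\Delta N-T)!}{(\Delta N)!}\le\Big(\frac e{\Delta N}\Big)^T.$$
A union bound gives
$$\Big(\frac{e\beta\Delta^2N^2}{T}\Big)^T\Big(\frac e{\Delta N}\Big)^T\le\Big(\frac{e^2\beta\Delta}t\Big)^{tN}.\qquad\square$$

*Proof of Theorem 4.* Take $C$ from Lemma 9, and set
$$\eta=\min\Big\{\frac14,\frac\epsilon{6\Delta},\frac\epsilon{4C}\Big\},\qquad t=2m+\frac\epsilon2.$$
Let $r$ be a large constant and $\kappa=\min\{\eta/r,1/(d+2)\}$. Apply Lemma 9 with $k=\lfloor\kappa N\rfloor$, which also covers all smaller $k$. By Lemma 10, the probability that some container holds at least $tN$ edges of the random graph is at most
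$$O_\Delta(1)\;r^{Cr}\left[C^2r^{2m+\epsilon/4}\Big(\frac{e^2C\Delta\log^2r}{t\eta r}\Big)^{2m+\epsilon/2}\right]^N.$$
The bracket is $r^{-\epsilon/4}(\log r)^{O(1)}$, so we can fix $r$ to make it at most $1/2$. The probability then tends to zero.

The deleted queries account for at most $3\eta\Delta N\le\epsilon N/2$ further edges of the random graph. The total is at most $(2m+\epsilon)N$. □

#### 4.3.3 Proofs of the Corollaries

*Proof of Corollary 5.* By Theorem 3, dimension $d$ suffices when $2m-1\ge k$. An attention graph has $kN$ edges, so Theorem 4 shows that $2m\ge k$ is necessary. These two conditions give the stated bounds.

Theorem 3 covers undirected graphs as a special case. For the lower bound, regard a graph satisfying Theorem 4 as an undirected bipartite graph on $2N$ nodes. Suppose it contains a top-$k$ attention graph. Restricting the head to the queries of one side and the keys of the other gives a $k$-sparse halfspace graph with $kN$ edges, all in the original graph. Again $2m\ge k$. □

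*Proof of Corollary 6.* Suppose $u_i,w_j\in\mathbb R^\Delta$ satisfy $u_i\cdot w_j>0$ on edges and $u_i\cdot w_j<0$ elsewhere. If the origin were in the convex hull of the $w_j$, it would be a convex combination of at most $\Delta+1$ of them, by Carathéodory's theorem. For $N>\Delta(\Delta+1)$, some $u_i$ has negative inner product with all of these, which is impossible.

Hence some linear functional is positive on all $w_j$. After changing coordinates and rescaling, every $w_j$ has last coordinate 1. The graph is then itself a $\Delta$-sparse halfspace graph of dimension $\Delta-1$. It has $\Delta N$ edges, which Theorem 4 with $\epsilon=1/2$ excludes with high probability. □

#### 4.3.4 Proof of Theorem 7

Let $\mathcal N$ be the number of attention graphs and $c=\min\{k,2m\}$.

**Upper bound.** Clearly $\mathcal N\le N^{kN}$. Now apply Lemma 9 with $\eta=1/\log N$ and $r=\lfloor\eta N/k\rfloor$. There are at most $e^{O(N)}N^{2mN}$ containers, each with $O(N\log^4N)$ pairs.

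A container has at most $(\log N)^{O(N)}$ subsets of size at most $kN$. The deleted queries and their edges can be specified in at most $2^NN^{3\eta kN}=e^{O(N)}$ ways. Therefore
$$\mathcal N\le N^{2mN}(\log N)^{O(N)}.$$

**Lower bound.** Fix $0<\epsilon\le1/2$, fix $\Delta\ge\Delta_0$ as in Theorem 3, and put $t=(1-\epsilon)c$. Every $\Delta$-regular graph shares at least $tN$ edges with some top-$k$ attention graph. Apply Lemma 10 with $\beta=k/N$ to each attention graph. A union bound gives
$$1\le\mathcal N\cdot O_\Delta(1)\Big(\frac{e^2k\Delta}{tN}\Big)^{tN}.$$
Thus $\mathcal N\ge N^{(t-o(1))N}$. Letting $\epsilon$ tend to zero completes the proof. □

## 5 | Conclusion

The quantity $\min\{k,2\lfloor d/2\rfloor\}$ measures the capacity of a k-MIP head in two senses. It is the exponent in the number of attention graphs. It is also the limiting number of true neighbours per node that a head can be guaranteed to find in regular graphs of large degree.

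### 5.1 Limitations and Opportunities

**Large degree.** Theorem 3 chooses which neighbours to attend to, and its degree requirement grows faster than exponentially in $d$. It does not reproduce a prescribed $k$-regular graph. For that problem, our results place the worst-case dimension between $k$ and $2k$, and we have not closed this gap.

**Existence and training.** The constructed head is tailored to its graph, and the constant in its $O(\log N)$-bit precision is large. We make no claim that training finds it.

### 5.2 Future Work

It remains to determine $d^*(k)$ for even $k$, and to find how the required dimension changes as the degree falls from $\Delta_0$ to $k$. The latter would settle the leading constant in the sign rank of bounded-degree graphs, which now lies between 1 and 2.

## Bibliography

[1] J. De Schouwer, "Bringing k-MIP attention to graph Transformers," MSc thesis, University of Oxford, 2024.

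[2] J. De Schouwer, H. Sáez de Ocáriz Borde, and X. Dong, "k-Maximum inner product attention for graph transformers and the expressive power of GraphGPS," arXiv:2604.03815, 2026.

[3] N. Alon, P. Frankl, and V. Rödl, "Geometrical realization of set systems and probabilistic communication complexity," in *FOCS*, 1985.

[4] N. Alon, S. Moran, and A. Yehudayoff, "Sign rank versus VC dimension," in *COLT*, 2016.

[5] S. Chanpuriya, C. Musco, K. Sotiropoulos, and C. Tsourakakis, "Node embeddings and exact low-rank representations of complex networks," in *NeurIPS*, 2020.

[6] C. Sanford, D. Hsu, and M. Telgarsky, "Representational strengths and limitations of transformers," in *NeurIPS*, 2023.

[7] V. Likhosherstov, K. Choromanski, and A. Weller, "On the expressive power of self-attention matrices," arXiv:2106.03764, 2021.

[8] O. Weller, M. Boratko, I. Naim, and J. Lee, "On the theoretical limitations of embedding-based retrieval," arXiv:2508.21038, 2025.

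[9] K. Bangachev, G. Bresler, J. Kogan, and Y. Polyanskiy, "Is dimensionality a barrier for retrieval models?" arXiv:2605.23556, 2026.

[10] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Transactions of the AMS*, vol. 133, 1968.

[11] K. L. Clarkson, "A randomized algorithm for closest-point queries," *SIAM Journal on Computing*, vol. 17, 1988.

[12] J. Matoušek, "Reporting points in halfspaces," *Computational Geometry*, vol. 2, 1992.

[13] M. Braverman, G. Kol, S. Moran, and R. R. Saxena, "Near optimal distributed learning of halfspaces for two parties," in *COLT*, 2021.

[14] N. Alon, "The linear arboricity of graphs," *Israel Journal of Mathematics*, vol. 62, 1988.

[15] A. Ferber, J. Fox, and V. Jain, "Towards the linear arboricity conjecture," *Journal of Combinatorial Theory, Series B*, vol. 142, 2020.

[16] O. Viro, "Dequantization of real algebraic geometry on logarithmic paper," in *European Congress of Mathematics*, 2001.

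[17] A. Padrol, E. Philippe, and F. Santos, "Many regular triangulations and many polytopes," *Mathematische Annalen*, 2024.

[18] J. Matoušek, *Lectures on Discrete Geometry*. Springer, 2002.

[19] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete & Computational Geometry*, vol. 2, 1987.

[20] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. Wiley, 2016.

[21] N. C. Wormald, "Models of random regular graphs," in *Surveys in Combinatorics*, 1999.
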